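# Two dichotomies for cut-generating functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a nonempty closed set $S\subset\mathbb R^q$ with $q\ge2$ and $0\notin S$, and let the matrix $R$ vary in $\{x\in\mathbb R^n_+ : Rx\in S\}$. Cut-generating functions are meant to give formulas for the inequalities that cut off $x=0$. We determine, for arbitrary $S$, when a formula that is piecewise Lipschitz in finitely many real parameters produces all undominated cuts of all matrices whose columns positively span $\mathbb R^q$. This happens if and only if, for some $k$, every minimal cut-generating function is the maximum of $k$ linear functions and of one fixed function, which records where rays meet $S$. Otherwise, the undominated cuts can fill a set whose dimension is linear in $n$. We also show that every $S$ has an approximation threshold $\alpha^*\in[1,\infty]$. For all objectives with entries in a given set of $m$ positive numbers, a list of nonnegative cuts of size quasi-polynomial in $nm$ achieves any ratio above $\alpha^*$. Any ratio below $\alpha^*$ requires exponentially many nonnegative cuts on some instances, already for $m=2$.

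**Keywords:** Integer programming; Convex analysis; Cut-generating functions; $S$-free sets; Lifting

## 1 Introduction

### 1.1 The problem, examples

We consider the model of Conforti, Cornuéjols, Daniilidis, Lemaréchal and Malick [CCDLM2013, CCDLM2015],

$$X=X(R,S):=\{x\in\mathbb R^n_+ : Rx\in S\}.\tag{1}$$

Throughout, $q\ge2$ and $S\subset\mathbb R^q$ is a fixed nonempty closed set with $0\notin S$. The matrix $R=[r_1,\dots,r_n]$ is the instance. A *cut* is a vector $c$ such that $c^\top x\ge1$ on $X$. It *dominates* the cuts $c'\ge c$.

A *cut-generating function* (CGF) is a function $\rho:\mathbb R^q\to\mathbb R$ such that $\rho(R):=(\rho(r_1),\dots,\rho(r_n))$ is a cut for every $R$. Following [CCDLM2013], we need only consider sublinear CGF's, and these are the sublinear functions with $\rho\ge1$ on $S$. A CGF is *minimal* if no other CGF lies below it. A closed convex neighborhood of $0$ is *$S$-free* if its interior misses $S$. The nonnegative CGF's are the gauges of the $S$-free sets, and they produce the intersection cuts of Balas [B1971].

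This framework applies to every $S$. Whether it leads to an actual formula has been examined one set at a time, with very different outcomes.

*Example 1 (Lattices).* Let $S=\mathbb Z^q-b$. Maximal $S$-free sets are polyhedra with at most $2^q$ facets [L1989]. Their gauges are maxima of at most $2^q$ linear functions. □

*Example 2 (Reverse convex sets).* Let $S$ be the complement of an open convex set. There is one maximal $S$-free set, and its gauge gives the cut of Tuy [T1964]. This set need not be a polyhedron, but it is described by $S$ itself. □

*Example 3 (Quadratic sets).* Let $S$ be defined by an indefinite quadratic inequality. The maximal $S$-free sets are now described by nonexpansive maps between spheres [MPS2022, MPS2026], which in general form an infinite-dimensional family. □

We ask for which $S$ a formula with finitely many parameters exists, and how well a short list of cuts can do when there is none. The answer to the first question is that the mechanisms of Examples 1 and 2, used together, are the only ones.

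### 1.2 Formulas and approximate descriptions

Call $R$ *spanning* if $\operatorname{cone}(R)=\mathbb R^q$. For such matrices every cut is dominated by one that comes from a CGF, which can fail for other matrices [CCDLM2015, CWY2015].

**Definition 1 (Formula).** *A* formula with $k$ parameters *is a family $(\rho_\theta)_{\theta\in\Theta}$ of CGF's, where $\Theta\subset\mathbb N\times\mathbb R^k$, such that for each $R$ the set $\Theta$ is a countable union of sets on which $\theta\mapsto\rho_\theta(R)$ is Lipschitz. It is* complete *if, for every spanning $R$, every cut is dominated by some $\rho_\theta(R)$.* □

Integer parameters and case distinctions are thus free of charge, and all semialgebraic families qualify. Some regularity is needed to exclude space-filling curves. An evident obstacle to a complete formula is measured by

$$\delta(S):=\sup_{R\text{ spanning}}\ \dim\{\text{undominated cuts of }X(R,S)\},$$

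where $\dim$ is Hausdorff dimension.

Next we single out one particular formula. Let $\Sigma$ be the closure of $\{(ts,t): s\in S,\ t\ge0\}$, and define the *radial functions*

$$g(r):=\sup\{t:(r,t)\in\Sigma\},\qquad g^+:=\max\{g,0\},\tag{2}$$

with $\sup\emptyset=-\infty$. If the ray spanned by $r$ first meets $S$ at $\lambda r$, then $g(r)=1/\lambda$. If it misses $S$, then $g(r)$ is $0$ or $-\infty$.

**Definition 2 (Linear pieces).** *Let $\kappa(S)\in\{0,1,\dots,\infty\}$ be the least $k$ such that every minimal CGF can be written as*

$$\rho(r)=\max\{g(r),\,a_1^\top r,\dots,a_k^\top r\},\qquad a_1,\dots,a_k\in\mathbb R^q.\tag{3}$$

*Define $\kappa^+(S)$ in the same way for the gauges of maximal $S$-free sets, with $g^+$ in place of $g$.* □

Geometrically, $\kappa^+(S)\le k$ says that the interior of every maximal $S$-free set has the form $\{r\in\operatorname{int}P:[0,r]\cap S=\emptyset\}$, for a polyhedron $P$ with at most $k$ facets.

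**Theorem 1 (Formulas).** *The following are equivalent:*

(i) *some formula with finitely many parameters is complete;*

(ii) $\delta(S)<\infty$;

(iii) $\kappa(S)<\infty$.

*In this case, the least number $k^*$ of parameters of a complete formula satisfies*

$$\kappa(S)\le\delta(S)\le k^*\le q\,\kappa(S).$$

*Otherwise, for every $N$ there is a spanning matrix with $2N+q+1$ columns whose undominated cuts form a set of dimension at least $N$.*

*The same statements hold, with $\kappa^+(S)$, when all cuts and CGF's are required to be nonnegative.*

So if any complete formula exists, then (3) is one, and its number of parameters is optimal within a factor $q$.

We now turn to counting cuts. Let $G$ be a set of $m$ positive numbers. When $X\neq\emptyset$, let $z(c):=\min\{c^\top x:x\in X\}$ for $c\in G^n$. A *list* is a finite set $\mathcal L$ of nonnegative cuts. It has *ratio* $\alpha$ if

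$$\min\{c^\top x: x\ge0,\ d^\top x\ge1\ \text{ for all }d\in\mathcal L\}\ \ge\ z(c)/\alpha\qquad\text{for all }c\in G^n.\tag{4}$$

One cut per objective gives ratio $1$ with $m^n$ cuts. In the next two theorems $R$ need not be spanning.

**Theorem 2 (Counting).**

(i) *Let $k=\kappa^+(S)<\infty$. For all $R$ and $G$, the set of cuts in $G^n$ has at most $(nm+1)^{qk}$ minimal elements. If $X\ne\emptyset$, some list of at most $(nm+1)^{q(k+1)}$ cuts has ratio $1$.*

(ii) *Let $\kappa^+(S)=\infty$. For every even $n$, there is an instance whose set of cuts in $\{1,2\}^n$ has at least $2^{n/2}$ minimal elements.*

**Theorem 3 (Threshold).** *There is $\alpha^*=\alpha^*(S)\in[1,\infty]$ with the following properties.*

(i) *If $\alpha>\alpha^*$, there is a constant $K=K(S,\alpha)$ such that, for all $G$ and all $R$ with $X\neq\emptyset$, some list of at most $(nm+1)^{K\log(nm+1)}$ cuts has ratio $\alpha$.*

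(ii) *If $1\le\alpha<\alpha^*$, there is $\varepsilon>0$ such that, for every multiple $n$ of $q$, there are an instance with $n$ columns and a set $G$ with $m=2$ for which every list of ratio $\alpha$ has at least $e^{\varepsilon n}$ cuts.*

*Every value in $[1,\infty]$ is the threshold of some $S\subset\mathbb R^3$.*

These are structural results. We make no claim about the time needed to find a list or to recognize the admissible parameters in (3). The lower bounds concern the space of the variables $x$, not extended formulations.

### 1.3 Earlier work and outline of the paper

The results closest to Theorem 1 concern numbers of facets. Lovász's theorem was extended to the integer points of rational polyhedra in [BCCZ2010] and of convex sets in [MD2011]. Averkov [A2013] bounded the number of facets of a maximal $S$-free set by the Helly number of $S$, and Conforti and Di Summa [CD2016] proved a reverse inequality. These numbers are infinite for the complement of a ball, although a formula exists there. The number $\kappa^+$ discounts the part of the boundary that lies in $S$. For general $S$, maximality is characterized in [MPS2022] by exposing sequences. We know of no earlier result that derives the form of minimal CGF's from the mere existence of a formula.

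For lattices, Averkov, Basu and Paat [ABP2018] determine how many facets are needed for a constant ratio, with no limit on the number of cuts. Theorem 2 is a geometric relative of the theorem of Balas and Yu [BY1989] on graphs with few maximal cliques. The proof of Theorem 3(i) adapts a halving argument of Alon, Hanneke, Holzman and Moran [AHHM2021].

Section 2 contains the main step: each linear piece needed in (3) yields a conflict between two columns, and these conflicts can be resolved independently. Section 3 deduces Theorems 1 and 2. Section 4 proves Theorem 3.

## 2 The form of minimal CGF's

### 2.1 Basic facts

We treat the two versions of Theorem 1 together. Let $h$ stand for $g$ or $g^+$, and write $\kappa$ and $\delta$ for the corresponding numbers. Let $C(R)$ be the set of all cuts if $h=g$, and of nonnegative cuts if $h=g^+$. It is closed and convex, and $C(R)+\mathbb R^n_+=C(R)$.

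The cone $\Sigma$ is closed, and $0\le t\le\|r\|/\operatorname{dist}(0,S)$ on $\Sigma$. Hence $h$ is upper semicontinuous and positively homogeneous, with $h<\infty$, $h(0)=0$ and $h\ge1$ on $S$. If $h(r)>0$, then $r/h(r)\in S$.

A *majorant* is a finite sublinear function $\rho\ge h$. By continuity, a finite sublinear function that is at least $1$ on $S$ is at least $g$. So the majorants of $g$ are the CGF's, and those of $g^+$ are the nonnegative CGF's. The minimal majorants are precisely the functions appearing in Definition 2. The following facts are standard, see [CCDLM2015].

**Lemma 1.**

(i) *A subadditive, positively homogeneous function $\varphi:\mathbb R^q\to[-\infty,\infty)$ with $\varphi\ge1$ on $S$ is finite.*

(ii) *Every majorant lies above a minimal one.*

(iii) *If $R$ is spanning and $c\in C(R)$, then $\rho(R)\le c$ for some minimal majorant $\rho$.*

*Proof.* For $s\in S$ we have $1\le\varphi(s)\le\varphi(r)+\varphi(s-r)$, which gives (i). By (i), the infimum of a chain of majorants is a majorant, and Zorn's lemma gives (ii). By (i) again, $r\mapsto\inf\{c^\top x:x\ge0,\ Rx=r\}$ is a majorant, and its value at $r_j$ is at most $c_j$. This gives (iii). □

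### 2.2 Lifting

We use the classical lifting operation, in the spirit of [W1977]. For a majorant $\varphi$ and $p\in\mathbb R^q$, set

$$L_\varphi(p):=\sup_{w}\{h(p+w)-\varphi(w)\}.$$

This number is finite, and $L_\varphi(p)\le\varphi(p)$ by subadditivity. For $t\in\mathbb R$, the function

$$\varphi_{p,t}(r):=\inf_{\lambda\ge0}\{\lambda t+\varphi(r-\lambda p)\}$$

is subadditive and positively homogeneous. It lies below $\varphi$, and $\varphi_{p,t}(p)\le t$. Dividing by $\lambda>0$ shows that $\varphi_{p,t}\ge h$ if and only if $t\ge L_\varphi(p)$. In that case it is a majorant, by Lemma 1(i). Consequently

$$\rho\text{ is a minimal majorant}\quad\Longrightarrow\quad L_\rho=\rho.\tag{5}$$

A similar argument is used for minimal convex majorants in [MS2008]. The next lemma lifts several vectors at once. We write $\rho_\varepsilon:=\rho+\varepsilon\|\cdot\|$.

**Lemma 2.** *Let $\rho$ be a majorant and $\varepsilon>0$.*

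(i) *If $\rho(p)>h(p)$, then the supremum defining $L_{\rho_\varepsilon}(p)$ is attained, and $L_{\rho_\varepsilon}(p)<\rho(p)$.*

(ii) *Suppose that $t_i\ge L_{\rho_\varepsilon}(p_i)$ for $i=1,\dots,N$, and that $\rho_\varepsilon(p_i+p_j)\le t_i+t_j$ for $i\ne j$. Then there is a majorant $\psi\le\rho_\varepsilon$ with $\psi(p_i)\le t_i$ for all $i$.*

*Proof.* (i) The function $w\mapsto h(p+w)-\rho_\varepsilon(w)$ is upper semicontinuous and at most $\rho(p)-\varepsilon\|w\|$. So it attains its supremum. The value $\rho(p)$ would require $w=0$ and $h(p)=\rho(p)$.

(ii) Define

$$\psi(r):=\inf_{\lambda\in\mathbb R^N_+}\Big\{\sum_i\lambda_it_i+\rho_\varepsilon\Big(r-\sum_i\lambda_ip_i\Big)\Big\}.$$

This function is subadditive and positively homogeneous, and it satisfies the required upper bounds. Suppose that $\lambda_i$ and $\lambda_j$ are both positive, and subtract $\mu=\min\{\lambda_i,\lambda_j\}$ from each. The expression in braces increases by at most $\mu\,(\rho_\varepsilon(p_i+p_j)-t_i-t_j)\le0$. We may therefore restrict to vectors $\lambda$ with at most one nonzero entry. Thus $\psi=\min_i(\rho_\varepsilon)_{p_i,t_i}\ge h$, and Lemma 1(i) applies. □

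### 2.3 Conflicts and linear pieces

**Definition 3 (Conflicts).** *A* system of $N$ conflicts *consists of a majorant $\psi$ and pairs of vectors $(u_i,v_i)$, $i=1,\dots,N$, such that*

(C1) $\psi(u_i)+\psi(v_i)=h(u_i+v_i)$;

(C2) $\psi(u_i)>h(u_i)$ *and* $\psi(v_i)>h(v_i)$;

(C3) $\psi(y+y')<\psi(y)+\psi(y')$ *whenever $y\in\{u_i,v_i\}$, $y'\in\{u_j,v_j\}$ and $i\neq j$.* □

Condition (C1) forbids lowering both coefficients of a pair. Conditions (C2) and (C3) will allow us to lower either one, in all pairs simultaneously.

**Theorem 4 (Linear pieces = conflicts).** *The number $\kappa$ is the supremum of the sizes of all systems of conflicts.*

*Proof.* Take a system of $N$ conflicts and a minimal majorant $\rho\le\psi$. Since $\rho(u_i)+\rho(v_i)\ge h(u_i+v_i)$, (C1) forces $\rho(u_i)=\psi(u_i)$, and this exceeds $h(u_i)$. Suppose that $\rho=\max\{h,a_1^\top\cdot,\dots,a_k^\top\cdot\}$. Then some $a_l$ attains the maximum at each $u_i$. If the same $a_l$ did so at $u_i$ and $u_j$, with $i\ne j$, we would get

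$$\psi(u_i+u_j)\ge a_l^\top(u_i+u_j)=\psi(u_i)+\psi(u_j),$$

contrary to (C3). Hence $\kappa\ge N$.

Conversely, let $\rho$ be a minimal majorant. The set $B:=\{r:\rho(r)>h(r)\}$ is open. We prove the following claim: *if $\rho$ is differentiable at $p_1,\dots,p_N\in B$, with distinct gradients, then there is a system of $N$ conflicts.*

First, for $i\neq j$,

$$\rho(p_i+p_j)<\rho(p_i)+\rho(p_j).$$

Indeed, in case of equality, a subgradient at $p_i+p_j$ would be a subgradient at both $p_i$ and $p_j$.

Put $t_i:=L_{\rho_\varepsilon}(p_i)$. As $\varepsilon\downarrow0$, this number increases to $L_\rho(p_i)$, which is $\rho(p_i)$ by (5). So we can fix $\varepsilon>0$ such that

$$t_i>h(p_i),\qquad\rho_\varepsilon(p_i+p_j)<t_i+t_j\quad(i\ne j).\tag{6}$$

Let $\psi$ be given by Lemma 2(ii), and let $w_i$ attain the supremum defining $t_i$. Then

$$t_i+\rho_\varepsilon(w_i)=h(p_i+w_i)\le\psi(p_i+w_i)\le\psi(p_i)+\psi(w_i)\le t_i+\rho_\varepsilon(w_i).$$

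Equality holds throughout. In particular $\psi(p_i)=t_i$ and $\psi(w_i)=\rho_\varepsilon(w_i)$. By (6) we have $w_i\ne0$, so $\psi(w_i)>\rho(w_i)\ge h(w_i)$.

For $0<\eta\le1/2$, set

$$u_i:=w_i+\eta p_i,\qquad v_i:=(1-\eta)p_i.$$

Then $\psi(u_i)\le\psi(w_i)+\eta t_i$ and $\psi(u_i)+\psi(v_i)\ge h(p_i+w_i)$. Both must be equalities, which proves (C1).

The function $\psi-h$ is lower semicontinuous and positively homogeneous, and it is positive at $p_i$ and at $w_i$. So (C2) holds for small $\eta$.

Finally, each $y\in\{u_i,v_i\}$ satisfies $\psi(y)=\eta t_i+\psi(y-\eta p_i)$. For $y'\in\{u_j,v_j\}$ with $j\ne i$, (6) therefore gives

$$\psi(y+y')\le\eta\,\rho_\varepsilon(p_i+p_j)+\psi(y-\eta p_i)+\psi(y'-\eta p_j)<\psi(y)+\psi(y').$$

This is (C3), and the claim is proved.

Suppose now that all systems have size at most $k<\infty$. By the claim, the gradients of $\rho$ at points of $B$ take at most $k$ values $a_l$. Each satisfies $a_l^\top r\le\rho(r)$ for all $r$. Points of differentiability are dense in $B$ [R1970, Theorem 25.5], so $\rho(r)=\max_la_l^\top r$ on $B$ by continuity. Outside $B$ we have $\rho=h$. Thus $\rho$ has the form (3), with $h$ in place of $g$, and $\kappa\le k$. □

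### 2.4 Examples

Theorem 4 makes $\kappa^+$ easy to bound. Take a system of conflicts for $h=g^+$, and let $V:=\{\psi\le1\}$. By (C2), $\psi(u_i)$ and $\psi(v_i)$ are positive, so we can set

$$\bar u_i:=\frac{u_i}{\psi(u_i)},\qquad\bar v_i:=\frac{v_i}{\psi(v_i)},\qquad s_i:=\frac{u_i+v_i}{\psi(u_i)+\psi(v_i)}.\tag{7}$$

By (C1) and (C2), the segment $[\bar u_i,\bar v_i]$ lies in the boundary of $V$. Its endpoints are outside $S$, and it contains $s_i\in S$ in its relative interior. By (C3), $\psi(s_i+s_j)<2$ for $i\ne j$. Hence the midpoint of $s_i$ and $s_j$ lies in $\operatorname{int}V$, and not in $S$.

*Example 4 (Mixed-integer convex sets).* Let $S$ be the intersection of a closed convex set with $(\mathbb Z^p\times\mathbb R^{q-p})-b$. No two points $s_i+b$ have the same parities in their integer coordinates, so $\kappa^+\le2^p$.

For $S=\mathbb Z^q-b$, the function $g^+$ vanishes outside countably many rays, and we recover Lovász's bound. It is attained: for $b\in[0,1]^q$, the set $\{r:\sum_l|r_l+b_l-\frac12|\le\frac q2\}$ is maximal $S$-free. By Theorem 1, every complete formula for these cuts has at least $2^q$ real parameters, however many integer parameters it uses. □

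*Example 5 (Unions).* The radial function of $S_1\cup S_2$ is the maximum of those of $S_1$ and $S_2$. Each conflict for the union satisfies (C1) for one of the two sets, and it inherits (C2) and (C3). Hence

$$\kappa^+(S_1\cup S_2)\le\kappa^+(S_1)+\kappa^+(S_2).$$

Reverse convex sets have $\kappa^+=0$. So $\kappa^+$ is finite for every finite union of reverse convex sets and sets as in Example 4. This includes linear complementarity constraints. □

*Example 6 (The plane).* Every closed semialgebraic $S\subset\mathbb R^2\setminus\{0\}$ has $\kappa^+<\infty$. Indeed, its boundary is a finite union of convex sets and of open arcs $\Gamma$ that are graphs of smooth strictly convex or strictly concave functions. The points $s_i$ lie on this boundary, with at most one in each convex piece.

Suppose that $s_i\in\Gamma$. Near $s_i$, the set $V$ is a half-plane, and $\Gamma$ does not enter its interior. So the edge of this half-plane is tangent to $\Gamma$, and $\Gamma\setminus\{s_i\}$ lies strictly on the other side. Therefore $\Gamma$ contains no other $s_j$. □

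*Example 7 (Negative coefficients).* The numbers $\kappa$ and $\kappa^+$ can be as far apart as possible. For $r=(r',t)\in\mathbb R^2\times\mathbb R$, let $\rho(r):=\|r'\|-t$ and $S:=\{\rho\ge1\}$. This set is reverse convex, so $\kappa^+=0$.

Here $g=\rho$ on $\{\rho\ge0\}$ and $g=-\infty$ elsewhere. A CGF below $\rho$ agrees with $\rho$ on $\{\rho>0\}$. It thus has every $(e,-1)$ with $\|e\|=1$ as a subgradient, and so equals $\rho$. Hence $\rho$ is minimal. It is not piecewise linear on $\{\rho<0\}$, so $\kappa=\infty$. There is a single maximal $S$-free set, and yet no formula with finitely many parameters gives all cuts. □

## 3 Counting parameters and counting cuts

### 3.1 The dimension of the undominated cuts

Fix a system of $N$ conflicts. For $A\subset\{1,\dots,N\}$, let $T_A$ consist of the $u_i$ with $i\in A$ and the $v_i$ with $i\notin A$.

**Lemma 3.** *For every $A$ and every sufficiently small $\varepsilon>0$, there is a majorant $\psi_A\le\psi_\varepsilon$ such that $\psi_A<\psi$ on $T_A$.*

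*Proof.* By (C3), for small $\varepsilon$ we have $\psi_\varepsilon(y+y')<\psi(y)+\psi(y')$ for all distinct members $y,y'$ of $T_A$. By (C2) and Lemma 2(i), $L_{\psi_\varepsilon}(y)<\psi(y)$ on $T_A$. Apply Lemma 2(ii) with numbers $t_y$ slightly smaller than $\psi(y)$. □

Let $U(R)$ be the set of minimal elements of $C(R)$. We need a continuous way to pass from a cut to an undominated one. Such maps are familiar from the theory of efficient points [P1972].

**Lemma 4.** *If $R$ is spanning, there is a continuous map $\pi:\operatorname{int}C(R)\to U(R)$ with $\pi(c)\le c$.*

*Proof.* Fix $s\in S$ and vectors $x^j\ge0$ with $Rx^j=s-r_j$. If $c'\in C(R)$ and $c'\le c$, then $c'_j\ge1-c^\top x^j$. So these vectors $c'$ form a compact set, which is bounded locally uniformly in $c$. Let $\pi(c)$ be the unique minimizer of $\Phi(c'):=\sum_je^{c'_j}$ on this set. Clearly $\pi(c)\in U(R)$.

Let $c^k\to c\in\operatorname{int}C(R)$, and let $\bar c$ be a cluster point of $\pi(c^k)$. Then $\bar c\in C(R)$ and $\bar c\le c$. Choose $\eta>0$ with $c-\eta\mathbf 1\in C(R)$. For $0<\lambda\le1$, the vector

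$$y_\lambda:=(1-\lambda)\pi(c)+\lambda(c-\eta\mathbf 1)$$

belongs to $C(R)$ and lies below $c^k$ for large $k$. Hence $\Phi(\bar c)\le\Phi(y_\lambda)$. Letting $\lambda\to0$ gives $\bar c=\pi(c)$. □

**Proposition 1.** *If there is a system of $N$ conflicts, then $\dim U(R)\ge N$ for some spanning $R$ with $2N+q+1$ columns.*

*Proof.* Take as columns the $u_i$, the $v_i$, and $q+1$ vectors that positively span $\mathbb R^q$. We index coefficients by columns. By Lemma 1(iii) and (C1),

$$c_{u_i}+c_{v_i}\ge\psi(u_i)+\psi(v_i)\qquad\text{for all }c\in C(R).\tag{8}$$

Choose $\eta>0$ such that $\psi_A\le\psi-2\eta$ on $T_A$ for every $A$. For $t\in[0,1]^N$, put

$$c(t):=\eta\mathbf 1+\sum_A\ \prod_{i\in A}t_i\prod_{i\notin A}(1-t_i)\ \psi_A(R)\ \in\ \operatorname{int}C(R),$$

and define the continuous functions $F_i(t):=\pi(c(t))_{v_i}-\psi(v_i)$.

If $t_i=0$, only sets $A\not\ni i$ contribute, so $F_i(t)\le-\eta$. If $t_i=1$, then $\pi(c(t))_{u_i}\le\psi(u_i)-\eta$, and (8) gives $F_i(t)\ge\eta$.

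The Poincaré–Miranda theorem [K1997] states that a continuous map $[0,1]^N\to\mathbb R^N$ has a zero if, for each $i$, its $i$-th component is nonpositive on $\{t_i=0\}$ and nonnegative on $\{t_i=1\}$. Applied to $F-y$, it shows that the image of $F$ contains every $y\in[-\eta,\eta]^N$. So a coordinate projection of $U(R)$ contains an $N$-dimensional cube. □

*Proof of Theorem 1.* Theorem 4 and Proposition 1 give $\kappa\le\delta$, as well as the assertion for $\kappa=\infty$.

Consider a complete formula with $k$ parameters. For spanning $R$, every element of $U(R)$ equals some $\rho_\theta(R)$. So $U(R)$ lies in a countable union of Lipschitz images of subsets of $\mathbb R^k$, and $\delta\le k$.

Finally, let $\kappa<\infty$. The minimal majorants are parametrized through (3) by a subset of $\mathbb R^{q\kappa}$, and their values at a given vector are Lipschitz in $(a_1,\dots,a_\kappa)$. This formula is complete by Lemma 1(iii). □

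### 3.2 Cuts with prescribed coefficients

From now on $h=g^+$. Call a finite set $Y\subset\mathbb R^q$ *free* if $\operatorname{conv}(Y\cup\{0\})$ misses $S$. A small closed neighborhood of this polytope is then $S$-free, so some minimal majorant is at most $1$ on $Y$.

We use two consequences of the existence of basic optimal solutions in linear programming. First, every set that is not free contains a subset of at most $q$ points that is not free. Second, $z(c)$ is attained at a point with at most $q$ nonzero entries. It is therefore determined by at most $q$ columns and their costs, whence

$$z(c)\text{ takes at most }(nm+1)^q\text{ values on }G^n.\tag{9}$$

*Proof of Theorem 2.* (i) Since $G^n$ is finite, we can choose $\gamma>1$ such that a vector $c'\in G^n$ is a cut whenever $\gamma c'$ is one. Let $c$ be minimal among the cuts in $G^n$. The points $r_j/(\gamma c_j)$ form a free set, so $\rho(R)\le\gamma c$ for some minimal majorant $\rho$. Define

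$$c'_j:=\min\{t\in G:\rho(r_j)\le\gamma t\}.$$

Then $c'$ is a cut and $c'\le c$, so $c'=c$.

By (3), the vector $c$ is thus determined by the list of those inequalities $a_l^\top r_j\le\gamma t$, $t\in G$, that hold. For each $l$, we have $nm$ half-spaces in $\mathbb R^q$, which give at most $(nm+1)^q$ membership patterns. This proves the first bound.

For each value $z$ in (9), put into the list the minimal cuts in $(G/z)^n$. For every $c\in G^n$, the cut $c/z(c)$ is dominated by a member of the list. This gives (4) with $\alpha=1$, and the second bound.

(ii) Take a system of $N=n/2$ conflicts, and use as columns the vectors $(1+\eta)\bar u_i$ and $(1+\eta)\bar v_i$ from (7). Let $c^A$ equal $1$ on the columns that come from $T_A$, and $2$ on the others. By Lemma 3, if $\varepsilon$ and then $\eta>0$ are small enough, we have $\psi_A(R)\le c^A$ for every $A$. So every $c^A$ is a cut.

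The point $s_i\in S$ is a nonnegative combination of the two columns of pair $i$, with total weight $1/(1+\eta)<1$. No cut can therefore equal $1$ on both. Hence the $2^N$ cuts $c^A$ are minimal in $\{1,2\}^n$. □

## 4 The approximation threshold

### 4.1 Clashes

The conflicts of Section 2 may disappear when the columns are shrunk slightly. For approximation, we need a version that survives shrinking.

**Definition 4 (Clashes).** *Let $\beta\ge1$. A $\beta$-*clash *is a $q$-tuple $(y_1,\dots,y_q)$ of points of $\mathbb R^q$, not necessarily distinct, such that $\{y_1/\beta,\dots,y_q/\beta\}$ is not free. A collection of clashes is* independent *if every selection of one entry from each clash is a free set. Let $\omega(\beta)$ be the supremum of the sizes of independent collections of $\beta$-clashes, and set*

$$\alpha^*(S):=\inf\{\beta\ge1:\omega(\beta)<\infty\},$$

*with $\inf\emptyset=\infty$.* □

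The function $\omega$ is nonincreasing. No free set contains all entries of a clash.

### 4.2 Above the threshold

The following lemma carries the halving argument of [AHHM2021] over from binary labels to clashes.

**Lemma 5.** *Suppose that $\omega=\omega(\beta)<\infty$, and let $Y\subset\mathbb R^q$ have $M$ points. There is a family of at most*

$$(qM^q+1)^{q\,\omega\ln(M^q+1)}$$

*sets $W\subset Y$, each with $W/\beta$ free, such that every free subset of $Y$ is contained in one of them.*

*Proof.* Number the $\beta$-clashes with entries in $Y$ from $1$ to $E\le M^q$. Let $\mathcal F$ be a family of free subsets of $Y$. Say that $\mathcal F$ *shatters* a set $D$ of clashes if every selection of one entry from each clash of $D$ is contained in a member of $\mathcal F$. Such a set $D$ is independent.

Let $\sigma_k(\mathcal F)$ be the number of subsets of $\{k,\dots,E\}$ shattered by $\mathcal F$. For nonempty $\mathcal F$ and $1\le k\le E+1$, we have

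$$1\le\sigma_k(\mathcal F)\le(M^q+1)^\omega,$$

and $\sigma_k(\mathcal F)$ is nonincreasing in $k$.

Let $(y_1,\dots,y_q)$ be clash number $k$, and put $\mathcal F_l:=\{I\in\mathcal F:y_l\in I\}$. Let $\tau$ be the number of sets $D\subset\{k+1,\dots,E\}$ shattered by all of $\mathcal F_1,\dots,\mathcal F_q$. For each such $D$, the family $\mathcal F$ shatters $D\cup\{k\}$. Hence $\sigma_k(\mathcal F)\ge\sigma_{k+1}(\mathcal F)+\tau$, and

$$\sum_{l=1}^q\sigma_{k+1}(\mathcal F_l)\le(q-1)\,\sigma_{k+1}(\mathcal F)+\tau\le(q-1)\,\sigma_k(\mathcal F).$$

So some index $l$ satisfies

$$\sigma_{k+1}(\mathcal F_l)\le(1-1/q)\,\sigma_k(\mathcal F).\tag{10}$$

Let $l(k,\mathcal F)$ be the smallest such index.

Given a free set $I\subset Y$, start with $W=Y$ and with the family $\mathcal F$ of all free subsets of $Y$. For $k=1,\dots,E$, let $l=l(k,\mathcal F)$ and proceed as follows.

- If $y_l\notin I$, delete $y_l$ from $W$.
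- If $y_l\in I$, choose $l'$ with $y_{l'}\notin I$ and delete $y_{l'}$ from $W$. Record the pair $(k,l')$ and replace $\mathcal F$ by $\mathcal F_l$.

Throughout, $I\subset W$ and $I\in\mathcal F$. At the end, every clash has lost an entry, so $W/\beta$ is free. By (10), at most $q\,\omega\ln(M^q+1)$ pairs are recorded. The recorded pairs determine the whole run, and hence $W$. Each pair has at most $qM^q$ possible values, which gives the bound. □

*Proof of Theorem 3(i).* Choose $\beta<\alpha$ with $\omega(\beta)<\infty$, and put $\gamma:=\alpha/\beta>1$. For each value $z$ in (9), apply Lemma 5 to

$$Y:=\{z\,r_j/(\gamma t): 1\le j\le n,\ t\in G\}.$$

If $c\in G^n$ and $z(c)=z$, the points $z\,r_j/(\gamma c_j)$ form a free set. So they lie in one of the sets $W$. For this $W$, define

$$d_j:=\min\{\alpha t/z:\ t\in G,\ z\,r_j/(\gamma t)\in W\}.$$

All points $r_j/d_j$ belong to the free set $W/\beta$, so $d$ is a cut. It depends only on $z$ and $W$, and $d\le\alpha c/z$. These cuts form a list of ratio $\alpha$. Its size is bounded as claimed, by (9) and Lemma 5 with $M\le nm$. □

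### 4.3 Below the threshold

*Proof of Theorem 3(ii).* Choose $\beta$ with $\alpha<\beta<\alpha^*$, so that $\omega(\beta)=\infty$. Take $N=n/q$ independent $\beta$-clashes $(y_{i1},\dots,y_{iq})$, and use their entries as columns.

For a selection $\tau:\{1,\dots,N\}\to\{1,\dots,q\}$, let $c^\tau$ equal $1$ on the selected columns and $\Delta$ on the others. The selected columns form a free set, and $S$ is closed. So for large $\Delta$ we have $z(c^\tau)>1$ for every $\tau$. Set $G=\{1,\Delta\}$.

Let $\mathcal L$ be a list of ratio $\alpha$. The point with entries $1/(\alpha N)$ on the selected columns and $0$ elsewhere has cost $1/\alpha<z(c^\tau)/\alpha$. It must be cut off. Hence, for every $\tau$, some $d\in\mathcal L$ satisfies

$$\sum_{i=1}^Nd_{i\tau(i)}<\alpha N.\tag{11}$$

We show that a single cut $d\ge0$ satisfies (11) with exponentially small probability when $\tau$ is suitably random.

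By the definition of a clash, there are $\lambda_{il}\ge0$ with $\sum_l\lambda_{il}\le1$ and $\sum_l\lambda_{il}y_{il}/\beta\in S$. Every cut $d\ge0$ therefore satisfies $\sum_l\lambda_{il}d_{il}\ge\beta$. This remains true if we increase the $\lambda_{il}$ so that they sum to $1$ for each $i$.

Put $\eta:=(\beta-\alpha)/(2\beta)$ and $H:=q\beta/\eta$. Choose the $\tau(i)$ independently, with

$$\Pr[\tau(i)=l]=(1-\eta)\lambda_{il}+\eta/q,$$

and let $Z_i:=\min\{d_{i\tau(i)},H\}$. If $d_{il}\le H$ for all $l$, then $\mathbb EZ_i\ge(1-\eta)\beta$. Otherwise $\mathbb EZ_i\ge\eta H/q=\beta$. In both cases $\mathbb EZ_i\ge\alpha+\eta\beta$.

The variables $Z_i$ are independent and lie in $[0,H]$. By Hoeffding's inequality [H1963], the probability of (11) is at most

$$\exp(-2N\eta^2\beta^2/H^2)=\exp(-2N\eta^4/q^2).$$

Since every $\tau$ satisfies (11) for some member of the list, $|\mathcal L|\ge\exp(2\eta^4n/q^3)$. □

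### 4.4 Values of the threshold

Theorem 2(i) and Theorem 3(ii) show that $\alpha^*=1$ whenever $\kappa^+<\infty$. The next example completes the proof of Theorem 3.

*Example 8 (Every threshold occurs).* Let $E$ be a closed subset of the unit circle with infinitely many isolated points. For $1<\bar\alpha\le\infty$, let

$$S:=(E\times\{1\})\ \cup\ \{(r',t)\in\mathbb R^2\times\mathbb R: t\ge\bar\alpha\},$$

where the half-space is omitted if $\bar\alpha=\infty$. We show that $\alpha^*=\bar\alpha$.

Suppose that $\bar\alpha<\infty$. Every point of a free set has last coordinate below $\bar\alpha$. After division by $\bar\alpha$, any finite set of such points is free. So $\omega(\bar\alpha)=0$.

Now let $1\le\beta<\bar\alpha$. Take isolated points $p_1,\dots,p_N$ of $E$, with unit tangents $e_i$. The two points $\beta(p_i\pm\eta e_i,1)$, one of them repeated, form a $\beta$-clash. A selection is free if the corresponding polygon $\operatorname{conv}\{p_i\pm\eta e_i\}$, with one sign for each $i$, misses $E$.

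For small $\eta>0$, this polygon misses the compact set $E\setminus\{p_1,\dots,p_N\}$. It also misses $p_i$, because it meets the tangent line at $p_i$ only in the selected vertex. Thus $\omega(\beta)=\infty$. □

*Example 9 (A bilinear constraint).* Let $S:=\{(a,b,t):t+1\le ab\}$. For $M\ge6$ and $i\geq1$, take

$$u_i:=(M^i,0,M^{2i-1}),\qquad v_i:=(0,M^i,M^{2i-1}).$$

Since $\frac3M(u_i+v_i)\in S$, the triple $(u_i,v_i,v_i)$ is an $(M/6)$-clash. Select $u_i$ for $i\in A$ and $v_j$ for $j\notin A$. A combination $(a,b,t)$ of the selected points, with weights $x_i\ge0$ of sum at most $1$, satisfies

$$ab=\sum_{i\in A,\ j\notin A}x_ix_jM^{i+j}\le\sum_{i\in A,\ j\notin A}x_ix_j\big(M^{2i-1}+M^{2j-1}\big)\le t.$$

So any finite number of these clashes are independent. As $M$ is arbitrary, $\alpha^*=\infty$ and $\kappa^+=\infty$. □

We leave open whether the quasi-polynomial bound in Theorem 3(i) can be made polynomial, and what happens in general at $\alpha=\alpha^*$.
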